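# Lifted MAP Inference for Markov Logic Networks with Shared Terms and Self-Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkhel, Venugopal, Singla and Gogate showed that MAP inference in a Markov logic network (MLN) without shared terms reduces to a propositional problem that is exponentially smaller than the ground network. We obtain such a reduction for *ranked* MLNs, which allow cyclic sharing, self-joins and predicates of any arity at the same time. The class contains all non-shared, single occurrence, monadic and two-variable quantifier-free MLNs. Our key result is that a ranked MLN with domains of size at most $n$ has a MAP solution that is uniform on $(\log n)^{O(1)}$ blocks of objects. Exact MAP inference therefore reduces to a weighted Max-SAT problem of size $(\log n)^{O(1)}$, and takes quasi-polynomial time.

We also prove three matching limits. The exponents in our bound on the number of blocks are optimal. MAP values of all ranked MLNs can be computed in polynomial time if and only if $\mathsf{NP}\subseteq\mathsf{E}$. Finally, admitting any one further pattern of shared variables raises the complexity, for domain sizes given in binary, from NP to NEXP-complete.

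## 1 Introduction

A Markov logic network [7] describes a large graphical model by a few weighted first-order formulas. Lifted inference aims to answer queries without building that model. For MAP inference, Sarkhel et al. [18] proved two basic results about *non-shared* MLNs, in which no variable occurs twice in a formula. First, the weight of a world depends only on the number of true groundings of each predicate, so inference is polynomial in the domain size. Second, if there are also no self-joins, then some MAP solution makes each predicate entirely true or entirely false. Shared terms are handled by grounding them.

Mittal et al. [14] extended the second result to *single occurrence* MLNs, which allow sharing but forbid two variables of the same equivalence class in one formula. Apsel and Brafman [1] had earlier exploited related uniform assignments. Polynomial-time inference is also known for monadic MLNs [15], for two-variable MLNs [21], and for extensions of the latter [11, 13]. When the lifting rules fail, the integer programming method of [19] falls back on grounding. The method of [17] instead ties the ground atoms within each part of a partition and obtains an approximation.

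In this paper, we allow sharing and self-joins together. We ask only that the sorts can be ordered so that two variables of one sort are always separated by variables of earlier sorts. Connected parts of a formula with just two variables are exempt. For these *ranked* MLNs we prove the following.

- Some MAP solution is uniform on $O((\log n)^{2^{j-1}})$ blocks of the $j$-th sort (Theorem 1). This gives exact inference in quasi-polynomial time and a reduction to Max-SAT of polylogarithmic size (Theorem 2 and Corollary 1).
- The exponent $2^{j-1}$ is optimal for every $j$ (Theorem 3).
- MAP values of all ranked MLNs are computable in polynomial time exactly when $\mathsf{NP}\subseteq\mathsf{E}$ (Theorem 4).
- The class is maximal: the reduction becomes impossible, unconditionally, once any other sharing graph is admitted (Theorem 5).

To our knowledge, no subexponential exact algorithm was known even for the four formulas of Example 1 below with arbitrary weights.

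Several of our tools come from elsewhere. The separation condition is the graph-theoretic notion of a vertex ranking [4]. Replacing one object by a copy of another is Zykov's symmetrization [22]. Carathéodory-type reductions, applied to one part at a time, have been used for weighted tripartite graphs [2] and hidden-variable networks [16]. We use the integer version due to Eisenbrand and Shmonin [8], which Kuncak and Rinard [12] applied to sets with cardinality constraints. In the lower bounds we encode polynomials by counts of stars, as Böker et al. [5] do. Gervens et al. [9] proved NEXP-completeness of realizing homomorphism counts when the patterns are part of the input. General hardness results for lifted inference appear in [3, 10].

On the earlier classes that ours contains, the earlier algorithms remain faster. We also do not subsume results that use quantifiers or finer properties of the formulas, such as [11, 13] and the tautology rule of [14].

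Section 2 fixes notation. Section 3 proves the main result, and Section 4 extends it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 First-order Logic

A *formula* is a Boolean combination of atoms whose arguments are variables. There are no quantifiers, constants, function symbols or equalities. An atom may repeat a variable, and a formula may repeat a predicate. Every predicate has at least one argument.

Each variable and each argument position has a *sort*. The sorts have pairwise disjoint, finite, nonempty domains $\Delta_1,\dots,\Delta_k$. We may always use the finest sorting, whose sorts are the equivalence classes of [14]. It is generated by identifying two argument positions whenever some formula places the same variable in both. Each class then receives its own copy of its domain.

A *world* assigns truth values to all ground atoms. The *cell* of an object in a world is the list of values of the ground atoms that mention only that object. A ground atom is *simple* if it mentions at most one object of each sort.

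### 2.2 Markov Logic

An MLN $\mathcal M$ is a finite set of pairs $(f_i,w_i)$, each consisting of a formula and a rational weight. Let $N(f,\omega)$ be the number of true groundings of $f$ in the world $\omega$. The *weight* of $\omega$ is

$$W(\omega)=\sum_i w_i\,N(f_i,\omega),$$

and its probability is proportional to $\exp W(\omega)$.

### 2.3 MAP Inference in MLNs

A *MAP solution* is a world of maximum weight, and that weight is the *MAP value*. As usual in lifted inference, $\mathcal M$ is fixed and the domain sizes are the input. Hidden constants depend only on $\mathcal M$. We write $n=\max(2,|\Delta_1|,\dots,|\Delta_k|)$ and $L=\log_2 n$.

The *threshold problem* of $\mathcal M$ takes the domain sizes and a rational $\theta$, all in binary, and asks whether the MAP value is at least $\theta$. It always lies in NEXP, since one can guess a world. We write $\mathsf E$ and $\mathsf{NE}$ for deterministic and nondeterministic time $2^{O(q)}$ on inputs of length $q$.

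## 3 Lifted Formulation of MAP Inference

The *sharing graph* of a formula has the variables as vertices, labelled by their sorts. Two distinct variables are adjacent if they occur in a common atom. A *component* of the formula is a connected component of this graph together with its atoms. A *pair component* has exactly two variables, both of the same sort.

**Definition 1.** *Given an order on the sorts, a component is **ranked** if every path between two distinct variables of the same sort passes through a variable of an earlier sort. An MLN is **ranked** if, for some order, each of its components is ranked or is a pair component. It is **flat** if no component, other than a pair component, has two variables of the same sort.*

A flat MLN is ranked under every order. Non-shared, single occurrence, monadic and two-variable MLNs are all flat under the finest sorting.

**Example 1.** *Order the sorts as teachers $t$, then courses $c$, then students $s$. Give arbitrary weights to the formulas*

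$$\begin{aligned}
&\mathtt{Teaches}(t,c)\wedge\mathtt{Takes}(s,c)\Rightarrow\mathtt{Advises}(t,s),\\
&\mathtt{Teaches}(t,c)\wedge\mathtt{Teaches}(t,c'),\\
&\mathtt{Takes}(s,c)\wedge\mathtt{Takes}(s',c),\\
&\mathtt{Advises}(t,s)\wedge\mathtt{Advises}(t',s').
\end{aligned}$$

*The last three formulas control teaching loads, class sizes and the total amount of advising. This MLN is ranked: $t$ separates $c$ from $c'$, $c$ separates $s$ from $s'$, and the last formula has two components. Every term of the first formula is shared, so the method of [18] grounds everything. Every sort has two variables in some formula, so the single occurrence rule [14] does not apply.*

### 3.1 Block-Uniform MAP Solutions

Let $C$ be a component and $\tau$ an assignment of truth values to its atoms. Let $h_C(\tau,\omega)$ be the number of groundings of the variables of $C$ under which the atoms take the values $\tau$ in $\omega$. The *profile* of $\omega$ is the list of all these numbers. Profiles play the role of the counting assignments in [18].

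**Lemma 1.** *The profile of a world determines every $N(f_i,\omega)$, and hence the weight.*

*Proof.* The components $C_1,\dots,C_p$ of a formula $f$ have disjoint sets of variables. Therefore

$$N(f,\omega)=\sum_{(\tau_1,\dots,\tau_p)\models f}\ \prod_{i=1}^p h_{C_i}(\tau_i,\omega). \tag{1}$$

□

Let $\Pi_j$ be a partition of $\Delta_j$ into *blocks*. A world is *uniform on* $\Pi_j$ if no simple atom changes its value when its object of sort $j$ is replaced throughout by another object of the same block. The next example shows how we make a world uniform without changing its profile.

**Example 2.** *In Example 1, each entry of the profile that involves teachers is a sum of contributions from individual teachers. We may replace teachers by copies of other teachers, provided a constant number of sums is preserved. We will see that $O(L)$ different teachers suffice. For courses, the second formula obliges us to preserve the teaching load of every teacher. But only $O(L)$ different teachers remain, so there are only $O(L)$ sums to preserve, and $O(L^2)$ different courses suffice. Students are treated last.*

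We need the following lemma of Eisenbrand and Shmonin [8], and we include its short proof.

**Lemma 2.** *Let $(v_a)_{a\in\Delta}$ be vectors in $\mathbb N^D$ whose sum has all entries at most $B$. There are integers $y_a\ge0$, at most $D\log_2(B+1)$ of them nonzero, such that $\sum_a y_av_a=\sum_a v_a$.*

*Proof.* Take a solution $y$ of smallest support. Each subset of the support has its vector sum in $\{0,\dots,B\}^D$. If the support is larger than claimed, two distinct subsets have the same sum. Removing their intersection gives disjoint subsets $I,J$ with equal sums, where we may assume $I\neq\emptyset$. Subtract $\min_{a\in I}y_a$ from each $y_a$ with $a\in I$, and add it to each $y_a$ with $a\in J$. This gives a solution of smaller support, a contradiction. □

**Theorem 1.** *Let $\mathcal M$ be ranked under the order $1<\dots<k$. There is a constant $c$ such that the following holds for all domain sizes. For every world there is a world with the same profile, and the same cell for each object, that is uniform on partitions $\Pi_1,\dots,\Pi_k$ with*

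$$|\Pi_j|\le (cL)^{2^{j-1}}.$$

*If $\mathcal M$ is flat, one can take $|\Pi_j|\le cL$. In particular, some MAP solution has this form.*

*Proof.* We treat the sorts in order. Suppose that $\omega$ is already uniform on $\Pi_1,\dots,\Pi_{j-1}$, and write $m_i=|\Pi_i|$. Adjacent variables of a ranked component have different sorts, so all groundings of its atoms are simple.

*Copying objects.* Let $g:\Delta_j\to\Delta_j$ send each object to an object with the same cell. Define a world $\omega^g$ as follows. A simple atom that mentions $a\in\Delta_j$ receives the value that $\omega$ gives to the same atom with $g(a)$ in place of $a$. All other atoms keep their values.

The world $\omega^g$ is uniform on $\Pi_1,\dots,\Pi_{j-1}$ and on the partition of $\Delta_j$ into the nonempty fibres of $g$. Cells are unchanged, and so are atoms that mention two objects of one sort. Hence the counts of pair components are unchanged. It remains to find a map $g$ with small image that preserves the counts of the ranked components.

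*Pieces.* From each ranked component $C$, delete the variables of sorts earlier than $j$. A *piece* is a connected component $P$ of the remaining graph that contains a variable of sort $j$. By Definition 1 it contains exactly one such variable, which we call $x_P$.

Let $A_P$ be the set of atoms of $C$ that contain a variable of $P$. Let $\partial P$ be the set of variables of $A_P$ outside $P$. These variables have sorts earlier than $j$. No two of them have the same sort, since otherwise a path between them through $P$ would violate Definition 1.

Take $a\in\Delta_j$, a truth assignment $\tau$ to the atoms of $C$, and a grounding $\beta$ of $\partial P$. Let $v_a(P,\tau,\beta)$ count the groundings of $P$ with $x_P=a$ under which, together with $\beta$, the atoms of $A_P$ agree with $\tau$. By uniformity, this number depends only on the blocks of the objects in $\beta$.

Form a vector $v_a$ with one entry for each $P$, each $\tau$ and each tuple of blocks. Append one entry for each possible cell, equal to 1 if $a$ has that cell and to 0 otherwise. The dimension is

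$$D=O(m_1\cdots m_{j-1}),$$

and the entries of $\sum_a v_a$ are at most $n^{O(1)}$.

*Choosing $g$.* Lemma 2 gives integers $y_a\ge0$, with $O(DL)$ of them nonzero, such that $\sum_a y_av_a=\sum_a v_a$. By the cell entries, the $y_a$ over the objects with a given cell add up to the number of those objects. So there is a cell-preserving map $g$ with $|g^{-1}(a)|=y_a$ for all $a$.

Once the variables outside the pieces are grounded, the pieces of $C$ can be grounded independently. Thus

$$h_C(\tau,\omega)=\sum_{\beta}\chi(\beta)\prod_{P}\ \sum_{a\in\Delta_j}v_a(P,\tau,\beta|_{\partial P}). \tag{2}$$

Here $\beta$ ranges over groundings of the variables of $C$ that lie in no piece, and $\chi(\beta)$ indicates whether the atoms that lie in no $A_P$ agree with $\tau$. Those atoms have no variable of sort $j$, so $\chi$ is the same in $\omega^g$.

Since $x_P$ is the only variable of sort $j$ in $A_P$, the vector of $a$ in $\omega^g$ is $v_{g(a)}$. Moreover,

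$$\sum_a v_{g(a)}=\sum_a y_av_a=\sum_a v_a.$$

By (2), $\omega^g$ has the same profile as $\omega$.

*Counting blocks.* Let $\Pi_j$ consist of the nonempty fibres of $g$. For a suitable constant $c$ we have $m_j\le cL\,m_1\cdots m_{j-1}$, and induction gives $m_j\le(cL)^{2^{j-1}}$.

If $\mathcal M$ is flat, delete no variables, and take as pieces the whole ranked components that contain sort $j$. Each has exactly one variable of sort $j$, and $\partial P=\emptyset$. The same argument applies with $D=O(1)$, so $m_j\le cL$.

The last claim follows from Lemma 1. □

### 3.2 Reduction to Propositional Inference

Theorem 1 lets us search over short descriptions of worlds.

**Theorem 2.** *For a ranked MLN with $k$ sorts, a MAP solution can be computed in time $2^{O(L^{2^k})}$, and the threshold problem is in NP. For a flat MLN whose predicates have arity at most $r$, where $r\ge2$, the time is $2^{O(L^r)}$.*

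*Proof.* A *description* has three parts.

1. It lists the block sizes of each sort. There are as many blocks as Theorem 1 allows, and some may be empty. The sizes must add up to the domain size.
2. It lists the values of the simple atoms, one bit for each predicate and tuple of blocks. Together with part 1, this determines the number $n_\alpha$ of objects of each sort with each cell $\alpha$.
3. It summarizes the atoms that mention exactly two objects, both of the same sort. Fix an order on cells, and orient each unordered pair of distinct objects of that sort by cell, breaking ties by a fixed order on objects. For cells $\alpha\le\alpha'$, the description lists how many pairs with these cells receive each truth assignment to those atoms. The numbers must add up to $n_\alpha n_{\alpha'}$ if $\alpha<\alpha'$, and to $\binom{n_\alpha}{2}$ if $\alpha=\alpha'$.

Every description is realized by a world, because in part 3 different pairs have disjoint sets of atoms, none of them simple. The remaining ground atoms occur in no ground formula and can be set to false. Such a world can be written out in time $n^{O(1)}$. By Theorem 1, some MAP solution has a description.

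A description determines the profile, which can be computed in time $L^{O(1)}$. For a ranked component, go through the assignments of blocks to its variables, read the atom values from part 2, and add the product of the block sizes to the corresponding count. For a pair component, the groundings with equal objects are counted from the cell sizes, and the others from part 3. Equation (1) then gives the weight.

The three parts have $O(L^{2^{k-1}+1})$, $O(L^{2^k-1})$ and $O(L)$ bits. In the flat case they have $O(L^2)$, $O(L^r)$ and $O(L)$ bits. Trying all descriptions gives the time bounds. Guessing one gives membership in NP. □

For instance, flat MLNs with binary predicates are solved in time $n^{O(\log n)}$, however many variables their formulas have. As in [18], the search can be handed to a propositional solver.

**Corollary 1.** *For a ranked MLN, one can construct in time $(\log n)^{O(1)}$ a weighted Max-SAT instance whose optimal assignments encode descriptions of MAP solutions. Its optimum is a known increasing affine function of the MAP value.*

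*Proof.* Scale and shift $W$ so that its values are nonnegative integers of $O(L)$ bits. The proof of Theorem 2 gives a circuit of size $L^{O(1)}$, constructible in that time, that checks a description and outputs this integer. For the $i$-th output bit, add a unit clause of weight $2^i$. Encode the gates and the success of the check by clauses, each heavier than all the output clauses together. □

## 4 Extensions

### 4.1 Hard Constraints and Unary Evidence

Theorem 1 applies to every world and preserves its whole profile. The time bounds of Theorem 2 therefore continue to hold if we require each $N(f_i,\omega)$ to lie in a given interval: we simply discard the descriptions that fail. This covers hard formulas and cardinality constraints, provided the MLN containing their formulas is ranked.

The time bounds also hold under arbitrary evidence on unary predicates, because Theorem 1 preserves the cell of every object. We keep a description if the objects can be assigned to cells, in the recorded numbers, consistently with the evidence. This is a bipartite matching problem of size $n^{O(1)}$.

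### 4.2 A Constant Number of Blocks

Polynomial time suffices if a small error is allowed. Let $n_{\min}$ be the smallest domain size, and let $U=\sum_i|w_i|\,G_i$, where $G_i$ is the number of groundings of $f_i$.

**Proposition 1.** *For a ranked MLN, a world whose weight is within $O(U/n_{\min})$ of the MAP value can be computed in time $n^{O(1)}$.*

*Proof.* Fix a MAP solution. Give each object a mass, initially 1, and count each grounding of a ranked component with the product of the masses assigned to its variables.

We follow the proof of Theorem 1, changing masses instead of copying objects. At stage $j$, define $v_a$ using the masses of the variables in $P\setminus\{x_P\}$, and let $\beta$ range over objects of positive mass. Carathéodory's theorem for cones gives reals $y_a\ge0$, at most $D$ of them nonzero, with $\sum_a y_av_a=\sum_a v_a$. Make these the masses of sort $j$. By the weighted form of (2), all weighted counts are preserved. By induction, $D=O(1)$ at every stage.

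At the end, $O(1)$ objects have positive mass, and the total mass of each cell is its original size. Round the masses up or down so that these totals are kept. Each weighted count is a sum of $O(1)$ products of masses. It therefore changes by $O(1/n_{\min})$ times the number of groundings of its component.

Now copy objects, using cell-preserving maps whose fibre sizes are the rounded masses. The resulting world realizes the rounded counts, has the original counts for pair components, and has $O(1)$ blocks. By (1), its weight is within $O(U/n_{\min})$ of the optimum. Descriptions with this many blocks have $O(L)$ bits, so we can try them all. □

## 5 Lower Bounds

In this section, sorts are indexed by integers and ordered accordingly. We can thus always add a sort before or after those in use. We write $|S|$ for the domain size of a sort $S$, and $N(\varphi)$ for $N(\varphi,\omega)$.

### 5.1 Encoding Constraints in an MLN

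An *expression* is built from integers and atoms, read as 0 or 1, by addition, multiplication and sums $\sum_y e$ over the domain of a variable $y$. It is *ranked* if, in each of its sums $\sum_y e$, every free variable of $e$ other than $y$ has a sort earlier than that of $y$.

A *constraint* is an equation $e=0$, where $e$ is ranked and its free variables have distinct sorts. It must hold for all values of those variables.

**Lemma 3.** *For every finite set of constraints there is an MLN, all of whose components are ranked, in which a world has weight 0 if it satisfies the constraints and negative weight otherwise. The constraints may also use counts $N(\varphi)$ of arbitrary formulas as constants. In that case the components of these formulas are the only additional components.*

*Proof.* Square each constraint and sum over its free variables, with later sorts further inside. Let $W$ be minus the total. This is a closed ranked expression with the required values. Enclose it in a sum over a new sort, whose size we always set to 1, so that there is no constant term.

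By distributivity, $W$ is an integer combination of closed ranked expressions built from atoms and 1 by products and sums $\sum_y$ alone. Rename the bound variables of such a term apart. Its value is then the number of true groundings of the conjunction of its atoms. A variable that occurs in no atom is retained by conjoining a unary tautology. These conjunctions, weighted by their coefficients, form the MLN.

Let $y,y'$ be distinct variables of the same sort in one term. Name them so that $y'$ is not bound inside the sum $\sum_y e$. A path from $y$ to $y'$ must leave the set consisting of $y$ and the variables bound in $e$. The first vertex outside this set is a free variable of $e$ other than $y$, so it has an earlier sort. Hence all components are ranked.

A factor $N(\varphi)$ is handled by conjoining a copy of $\varphi$ on fresh variables. □

We use four devices, each with fresh symbols. Below, $\bar x$ is a possibly empty tuple of variables of distinct sorts.

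- A *parameter* is the expression $(\sum_y1)-1$, where $y$ has a sort of its own. By choosing the size of that sort, we give it any nonnegative integer value.
- An *attribute* is an expression $a(\bar x)=\sum_z\mathtt A(\bar x,z)$, where $z$ has a reserved last sort $Z$. It takes any value in $\{0,\dots,|Z|\}$, independently for each $\bar x$.
- A *test* $[e\ge0]$ is an atom $\mathtt P(\bar x)$ with the constraint $(2\mathtt P-1)(2e+1)=2a+1$, for a fresh attribute $a$. This forces $\mathtt P$ to hold exactly when $e\ge0$. Strict inequalities are obtained by shifting $e$, and $[e=e']$ is a product of two tests.
- If $e\ge0$ and $\mu$ is a power of two, $\mathrm{bit}(e,\mu)$ is an atom $\mathtt B(\bar x)$ with the constraints $e=2\mu a+\mu\mathtt B+a'$ and $[a'<\mu]=1$, for fresh attributes $a,a'$. It is the binary digit of $e$ with place value $\mu$.

In our intended solutions, all attribute values are bounded by a fixed polynomial in the other domain sizes. We choose $|Z|$ to be such a bound.

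A constraint $\mu\mu'=2^q$ on two attributes forces $\mu$ to be a power of two. We will also use the following fact:

$$\text{if $q$ powers of two add up to $2^q-1$, they are }1,2,\dots,2^{q-1}. \tag{3}$$

Indeed, repeatedly merging equal powers shortens the sum and ends in the binary expansion, which already has $q$ terms.

A *numbering* of a sort $S$ is a bijection from its domain to $\{0,\dots,|S|-1\}$.

### 5.2 The Number of Blocks

**Theorem 3.** *For every $k$ there are a ranked MLN and a sequence of domain sizes with $n\to\infty$ such that the following holds for each $j\le k$. Every partition of the $j$-th sort on which some MAP solution is uniform has $\Omega(L^{2^{j-1}})$ blocks.*

*Proof.* Let $q\ge2$. The first $k$ sorts are $X_1<\dots<X_k$, with $|X_j|=q^{2^{j-1}}$. Add a later sort $Y$ of size $q$, with an attribute $\mu$ that divides $2^q$ and satisfies $\sum_y\mu(y)=2^q-1$. By (3), $\mu$ takes each of the values $1,2,\dots,2^{q-1}$ once.

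Give $X_j$ attributes $\pi_j$ and $\mu_j$, where $\mu_j$ divides $2^q$. Define

$$\lambda_j(x_j)=q\,\pi_j(x_j)+\sum_y[\mu(y)<\mu_j(x_j)],\qquad
\nu_j=\sum_{i<j}\lambda_i(x_i)\prod_{h<i}|X_h|.$$

Then $\lambda_j=q\pi_j+\log_2\mu_j$. For all $x_1,\dots,x_{j-1}$, impose

$$\sum_{x_j}[\pi_j(x_j)=\nu_j]=q,\qquad
\sum_{x_j}[\pi_j(x_j)=\nu_j]\,\mu_j(x_j)=2^q-1. \tag{4}$$

All numbers depending on $q$ are parameters, so the set of constraints depends only on $k$.

We claim that each $\lambda_j$ is a numbering in every solution. Assume this for all $i<j$. Then $\nu_j$ takes every value from 0 to $\prod_{i<j}|X_i|-1=|X_j|/q-1$. By (3) and (4), each such value is taken by $\pi_j$ on exactly $q$ objects, and on those objects $\log_2\mu_j$ runs through $0,\dots,q-1$. These objects exhaust $X_j$, which proves the claim. Conversely, choosing the attributes in this way gives a solution.

By Lemma 3, the solutions are exactly the MAP solutions of a ranked MLN. If a solution is uniform on a partition of $X_j$, then $\lambda_j$ is constant on each block. So there are $q^{2^{j-1}}$ blocks. Finally, $n=2^{\Theta(q)}$. □

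### 5.3 Polynomial Time

A numbered sort can hold a computation. The next lemma is the usual Cook–Levin tableau in the form we need.

**Lemma 4.** *For each language $\mathcal B\in\mathsf{NP}$ there is a polynomial $p$ with the following property. Let $u=u_0\cdots u_{\ell-1}$ be a binary word and let $m\ge p(\ell)$. Let $S,S'$ be sorts of size $m^2$, possibly equal, with numberings $\lambda,\lambda'$. Suppose that we have formulas in the variables $x$ of sort $S$ and $x'$ of sort $S'$ that express:*

1. *$\lambda'(x')-\lambda(x)=d$, for $d\in\{0,1,m\}$;*
2. *$\lambda(x)\ge d$, for $d\in\{1,2,\ell+2,\ell+3,m,m^2-m+1,m^2-m+2\}$;*
3. *a property $\mathtt{In}(x)$ with value $u_i$ when $\lambda(x)=i+2$, for $0\le i<\ell$.*

*Then there are finitely many conditions $N(\varphi)=0$ that can be met, by a choice of fresh unary predicates, if and only if $u\in\mathcal B$. The formulas $\varphi$ use only the variables $x,x'$, and are built from the given formulas independently of $u$ and $m$.*

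*Proof.* Take a deterministic one-tape verifier in the following standard form. For $m\ge p(\ell)$, it starts on the $m-1$ cells $\triangleright\,u\diamond z$, where $z$ is a bit string, with its head on $\triangleright$. It never leaves these cells, uses the unneeded tail of $z$ as workspace, and idles after halting. We have $u\in\mathcal B$ exactly when, for some $z$, it is in its accepting state on $\triangleright$ after $m-1$ steps.

Record the state in the scanned cell, prefix each configuration with $\sharp$, and concatenate the first $m$ configurations. The resulting string $\sigma$ has length $m^2$ and satisfies

$$\sigma_{i+m}=\delta(\sigma_{i-1},\sigma_i,\sigma_{i+1})$$

for a fixed function $\delta$ with $\delta(\cdot,\sharp,\cdot)=\sharp$. The symbols beyond its two ends may be chosen arbitrarily.

Use unary predicates to give each object of $S$ and $S'$ one triple of symbols, and require the following.

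- Objects with the same number have the same triple.
- The last two symbols of triple $i$ are the first two symbols of triple $i+1$.
- The middle symbol of triple $i+m$ is $\delta$ applied to triple $i$.
- The middle symbols of triples $0,\dots,m-1$ spell $\sharp$ followed by an initial configuration for $u$.
- The middle symbol of triple $m^2-m+1$ carries the accepting state.

A violation of any requirement is expressed by a formula in $x,x'$. By induction on time, the middle symbols must spell a computation of the verifier. Conversely, an accepting computation supplies suitable triples. □

Hypotheses 1 and 2 can always be arranged when $\lambda$ is given by a ranked expression. Take a fresh sort $S'$ later than $S$, with $|S'|=|S|$ and an attribute $\lambda'$, and impose

$$\sum_{x'}[\lambda'(x')=\lambda(x)]=1. \tag{5}$$

Then $\lambda'$ is a numbering, and tests provide the required formulas.

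**Theorem 4.** *Some ranked MLN has an NP-complete threshold problem. Moreover, the MAP value of every ranked MLN is computable in time polynomial in $n$ if and only if $\mathsf{NP}\subseteq\mathsf E$.*

*Proof.* Let $\mathcal B\in\mathsf{NP}$, and let $u$ have length $q\ge2$. Fix $k\ge2$ so that $m=q^{2^{k-2}}\ge p(q)$ for all $q\ge2$. Take the constraints from the proof of Theorem 3. They number the sort $S=X_k$, which has size $m^2$, and they force $\mu_1=2^{\lambda_1}$.

Add the parameter $I=\sum_iu_i2^i$, a unary predicate $\mathtt{In}$ on $S$, and the constraint

$$[\lambda_k(x)=\lambda_1(x_1)+2]\cdot\bigl(\mathtt{In}(x)-\mathrm{bit}(I,\mu_1(x_1))\bigr)=0.$$

This gives hypothesis 3 of Lemma 4, and (5) gives the other two. The formulas of Lemma 4 have ranked components because $S\ne S'$.

By Lemma 3, we obtain a fixed ranked MLN whose MAP value is 0 if $u\in\mathcal B$ and negative otherwise. The domain sizes are $2^{O(q)}$ and can be computed in polynomial time. Taking $\mathcal B$ to be NP-complete and using Theorem 2 proves the first claim. If the MAP value can be computed in time $n^{O(1)}$, then $\mathcal B\in\mathsf E$.

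Conversely, suppose $\mathsf{NP}\subseteq\mathsf E$, and take any ranked MLN. By Theorem 2, its threshold problem is in $\mathsf E$. After scaling the weights, its MAP value is an integer of $O(L)$ bits. Binary search finds it with threshold queries of length $O(L)$, each answered in time $2^{O(L)}=n^{O(1)}$. □

### 5.4 Maximality of the Class

Definition 1 excludes exactly the connected sharing graphs that have at least three vertices and are not ranked. We now show that none of them can be admitted.

**Theorem 5.** *Let $G$ be a connected graph with at least three vertices, labelled by sorts, that is not ranked. There is an MLN with an NEXP-complete threshold problem in which every component is ranked or has sharing graph $G$.*

*Proof.* By padding, there is an NEXP-complete language $\mathcal A\in\mathsf{NE}$. Let $\mathcal B$ consist of the words $1^\ell$ such that the binary expansion of $\ell$ is a 1 followed by a word of $\mathcal A$. Then $\mathcal B\in\mathsf{NP}$.

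Given an input for $\mathcal A$, compute the corresponding $\ell$, the least power of two $m\ge\max(4,p(\ell))$, and $M=m^2$. These numbers have linearly many bits. We apply Lemma 4 to $u=1^\ell$, taking $\mathtt{In}$ to be a tautology. It remains to force hypotheses 1 and 2 by solvable constraints. For now, we allow counts $N(\varphi)$ whenever the sharing graph of $\varphi$ is a subgraph of $G$.

If some edge of $G$ joins two vertices of the same sort, then a third vertex is adjacent to one of its ends. Hence one of the following three cases applies. In each case $|S|=M$.

*Case 1: adjacent vertices always have different sorts.* Take a shortest path $x,y_1,\dots,y_b,x'$ that violates Definition 1. Its ends have the same sort $S$, and $b\ge1$. No inner vertex has an earlier sort, and by minimality none has sort $S$.

Give $S$ an attribute $\lambda$ with $[\lambda(x)<M]=1$. Give each sort that occurs among the $y_i$ the size $M$ and an attribute, also written $\lambda$. For each of these sorts impose

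$$\sum_y[\lambda(y)=\lambda(x)]=1.$$

This constraint is ranked because the sort of $y$ is later than $S$.

Let $\varphi$ be the conjunction of the tests for equality of $\lambda$ along the edges of the path. If $a_i$ objects of $S$ have $\lambda=i$, then $N(\varphi)=\sum_i a_i^2$. Impose $N(\varphi)=M$. Since $\sum_i a_i=M$, this forces $\lambda$ to be a numbering. The constraints are solved by numbering all these sorts. Now apply (5).

*A tournament for Cases 2 and 3.* In the remaining cases, $G$ has an edge with both ends of sort $S$. Take a binary predicate $\mathtt F$ on $S$ and impose

$$N(\mathtt F(x,x')\wedge\mathtt F(x',x))=0,\qquad N(\mathtt F(x,x'))=\binom M2.$$

Then $\mathtt F$ is a tournament. Write $\deg(x)$ for the out-degree of $x$. The sum $\sum_x\binom{\deg(x)}2$ counts the transitive triples, so

$$\sum_x\deg(x)^2\le 2\binom M3+\binom M2=\sum_{i<M}i^2=:Q. \tag{6}$$

Equality holds exactly when the tournament is transitive, in which case $\deg$ is a numbering.

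*Case 2: $G$ contains a path $x',x,y$, where $x,x'$ have sort $S$ and $y$ has a sort $T\ne S$.* Add a sort $V$, earlier than all sorts of $G$, of size $\log_2M$. By (3), we can force an attribute $\mu$ on $V$ to take each of the values $1,2,4,\dots,M/2$ once.

Give $T$ the size $M-1$ and an attribute $\mu'$, and impose

$$\sum_y[\mu'(y)=\mu(v)]=\mu(v).$$

Exactly $2^i$ objects of $T$ now have $\mu'=2^i$, for each $i<\log_2M$, and these objects exhaust $T$.

Give $S$ an attribute $\lambda$ with $[\lambda(x)<M]=1$, and let $\mathtt B(x,y)=\mathrm{bit}(\lambda(x),\mu'(y))$. For each $x$, exactly $\lambda(x)$ objects $y$ satisfy $\mathtt B(x,y)$. Impose

$$\sum_x\lambda(x)^2=Q,\qquad N(\mathtt F(x,x')\wedge\mathtt B(x,y))=Q.$$

The second equation says that $\sum_x\deg(x)\lambda(x)=Q$. By (6),

$$\sum_x(\deg(x)-\lambda(x))^2=\sum_x\deg(x)^2-Q\le0.$$

Thus $\lambda=\deg$ and equality holds in (6), so $\lambda$ is a numbering. A transitive tournament gives a solution. Now apply (5).

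*Case 3: $G$ contains a path on three vertices of sort $S$.* Impose $N(\mathtt F(x,x')\wedge\mathtt F(x,x''))=Q$. By (6), $\deg$ is a numbering. We take $S'=S$ and $\lambda=\lambda'=\deg$.

For each $d$ in hypothesis 2, take a unary predicate $\mathtt P_d$. For each $d\in\{0,1,2,m,m+1\}$, take a binary predicate $\mathtt H_d$. Impose

$$\sum_x\mathtt P_d(x)\,\bigl(2\deg(x)-2d+1\bigr)=(M-d)^2,$$

$$\sum_{x,x'}\mathtt H_d(x,x')\,\bigl(2\deg(x')-2\deg(x)-2d+1\bigr)=\sum_{i=1}^{M-d}i^2.$$

Expanding $\deg$ as a sum of $\mathtt F$-atoms writes each left side as a combination of counts of paths on at most three vertices of sort $S$.

In each equation the factors in parentheses are odd, hence nonzero, and the right side is the sum of all the positive ones. So the unique solution makes $\mathtt P_d(x)$ true exactly when $\deg(x)\ge d$. Likewise, it makes $\mathtt H_d(x,x')$ true exactly when $\deg(x')-\deg(x)\ge d$. The formulas $\mathtt H_d\wedge\neg\mathtt H_{d+1}$ and $\mathtt P_d$ give hypotheses 1 and 2.

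*From subgraphs to $G$.* Let $\varphi$ be a formula counted above, or supplied by Lemma 4, that has an unranked component. Its sharing graph is a subgraph of $G$. Conjoin a binary tautology for every edge of $G$, obtaining a formula $\hat\varphi$ with sharing graph exactly $G$. Sorts of $G$ not used so far receive size 1.

We have $N(\hat\varphi)=K\,N(\varphi)$, where $K\ge1$ is the product of the domain sizes of the added variables. Introduce an attribute $a$ with no free variables, impose $Ka=N(\hat\varphi)$, and use $a$ in place of $N(\varphi)$.

Lemma 3 now gives a fixed MLN of the required form. Its MAP value is 0 if the input lies in $\mathcal A$, and negative otherwise. All domain sizes are $M^{O(1)}$ and can be computed in binary in polynomial time. This proves NEXP-hardness, and membership was noted in Section 2.3. □

Since $\mathsf{NP}\ne\mathsf{NEXP}$ by the nondeterministic time hierarchy theorem [6, 20], the conclusion of Corollary 1 is false for these MLNs, with no complexity assumption. They also have no quasi-polynomial algorithm unless $\mathsf{EXP}=\mathsf{NEXP}$. Theorem 5 concerns classes defined by sharing graphs, and an individual unranked MLN may still be easy.

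## 6 Summary and Future Work

We extended the reduction of lifted MAP inference to a small propositional problem from non-shared MLNs to ranked MLNs. These have MAP solutions that are uniform on polylogarithmically many blocks, so exact inference takes quasi-polynomial time. The exponents in the block bound are optimal, polynomial-time computation of MAP values for the whole class is equivalent to $\mathsf{NP}\subseteq\mathsf E$, and no further sharing graph can be admitted.

We have not determined whether flat MLNs admit exact polynomial-time inference, since the construction in Theorem 4 is not flat. Our results are asymptotic and we report no experiments. A natural next step is to use block-uniform solutions within the partition-based solvers of [17].
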